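# The Price of Agreement in Multi-view Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multi-view learning uses unlabeled data to discard pairs of predictors, one for each view, that disagree. Sridharan and Kakade [2008] bound the resulting bias by $\sqrt\epsilon$ when each view adds at most $\epsilon$ nats of information about the target. Their theorem needs an inverse Lipschitz condition, and it covers a single level of disagreement, dictated by that condition.

We sharpen this theorem and then remove the condition. Under Tsybakov noise with exponent $\alpha$, the same algorithm has bias $O(\epsilon^{1/(2-\alpha)})$ while searching a smaller class. With no such condition, and after a label-free transformation of the hypotheses, disagreement can be held to any probability $t$. Up to an additive $\sqrt\epsilon$, the bias is then at most the minimax regret of the loss given order $t^2/\epsilon$ labels and no inputs.

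We also prove converses. Agreement becomes free as $\epsilon\to0$ if and only if the loss is learnable. For losses of VC dimension $D$ its price is $\Theta(\min\{1,\sqrt{D\epsilon}/t\})$. For classification under Tsybakov noise we determine the trade-off between $t$ and the bias for every $\alpha\ne2/3$, and find a phase transition at $2/3$.

## 1 Introduction

If two views of an input say nearly the same thing about a target, it is natural to search only among predictors on which the views agree. Agreement can be checked without labels, and the more of it we demand, the fewer hypotheses the labeled data must choose between. Demanding too much, however, may exclude every accurate predictor. This paper studies how much agreement can be demanded, and at what cost.

We first give the setting, and then describe earlier work and our results.

### 1.1 Redundant Views

We receive $n$ labeled examples $S$ and $m$ unlabeled examples $U$, drawn i.i.d. from the law of $(X_1,X_2,Y)$. The loss is $\ell:\widehat{\mathcal Y}\times\mathcal Y\to[0,1]$, and $L$ denotes expected loss. For a pair $f=(f_1,f_2)$ with $f_v:\mathcal X_v\to\widehat{\mathcal Y}$, put $\bar L(f)=\frac12(L(f_1)+L(f_2))$. Let $L^*$ be the Bayes risk given both views, and $L_v^*$ the Bayes risk given $X_v$.

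Our standing assumption is that of Sridharan and Kakade [2008].

**Assumption 1 (Multi-View)** *For some $\epsilon\in(0,1]$, we have $I(Y:X_2|X_1)\le\epsilon$ and $I(Y:X_1|X_2)\le\epsilon$.*

Given hypothesis classes $\mathcal F_1,\mathcal F_2$ and an incompatibility function $\chi$, the compatible class of *radius* $t$ [Balcan and Blum, 2006] is
$$\mathcal C^\chi(t)=\{f\in\mathcal F_1\times\mathcal F_2: E\chi(f_1(X_1),f_2(X_2))\le t\}.$$
The classes have *bias at most $b$ at radius $t$* if some $f\in\mathcal C^\chi(t)$ satisfies $\bar L(f)\le L^*+b$. Their approximation error is
$$\epsilon_{\rm bayes}=\max_v\min_{f_v\in\mathcal F_v}\big(L(f_v)-L_v^*\big).$$
Minima over hypothesis classes are assumed to be attained.

### 1.2 The Bias of Co-Regularization

Sridharan and Kakade [2008] assume that excess risk $r$ forces a predictor to lie within distance $\Phi(r)$ of the Bayes predictor. They prove bias $\epsilon_{\rm bayes}+\sqrt\epsilon$ at a radius of order $\Phi(\sqrt\epsilon)+\Phi(\epsilon_{\rm bayes})$. Their main theorem (Theorem 2 there) turns this into a risk bound.

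More is known for the square loss. Kakade and Foster [2007] and Tosh et al. [2021] obtain bounds linear in a mean square measure of redundancy, and the latter note that this measure is $O(\epsilon)$ by an inequality of Wu and Verdú [2012]. For general bounded losses, Xu and Raginsky [2022] and Györfi et al. [2023] bound gaps such as $L_v^*-L^*$ by the square root of a conditional mutual information. Those bounds do not provide predictors that agree.

The closest result we know without an inverse Lipschitz condition is Claim 3.3 of Frongillo et al. [2021]. It rounds two close scalar posterior means to a common interval, which for binary targets gives bias $O(\sqrt\epsilon/t)$.

We improve the theorem of Sridharan and Kakade in two ways. Theorem 1 keeps their setting and replaces $\sqrt\epsilon$, in both the bias and the radius, by a smaller fixed point. Theorem 2 uses only Assumption 1 and lets the radius vary. Theorem 3 gives the resulting risk bounds.

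### 1.3 Limits on Agreement

Let $B(\epsilon,t)$ be the worst-case bias of unrestricted predictors that may differ with probability $t$. Let $R(N)$ be the minimax regret for choosing a single prediction after seeing $N$ labels. For every bounded loss on countable spaces, every $N\geq1$ and $t\le1/8$, we show that
$$\frac{R(N)}{16}-\frac{1+16t/\sqrt\epsilon}{\sqrt N}\;\le\;B(\epsilon,t)\;\le\;R\Big(\Big\lfloor\frac{t^2}{16\epsilon}\Big\rfloor\Big)+\sqrt{\epsilon/2}.$$
We also show that $B(\epsilon,t)\to(1-t)R(\infty)$ as $\epsilon\to0$, for every $t\in(0,1)$. So learnability of the loss is exactly the condition under which Assumption 1 justifies asking for agreement. For VC losses and for Tsybakov noise, our upper and lower bounds match up to constants.

## 2 Compatibility at Every Radius

Write $P$ and $P_v$ for the conditional laws of $Y$ given $(X_1,X_2)$ and given $X_v$. For a law $p$ on $\mathcal Y$ and a prediction $a$, put
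$$\ell(a,p)=E_{Y\sim p}\,\ell(a,Y),\qquad V(p)=\inf_a\ell(a,p),\qquad \mathrm{reg}(a,p)=\ell(a,p)-V(p).$$
Thus $L^*=EV(P)$ and $L_v^*=EV(P_v)$. Bayes predictors $y^*$ and $y_v^*$ are pointwise minimizers of $\ell(\cdot,P)$ and $\ell(\cdot,P_v)$.

### 2.1 Compatible Function Classes

We begin with the two further assumptions of Sridharan and Kakade [2008].

**Assumption 2 (Inverse Lipschitz)** *There are Bayes predictors $y^*,y_1^*,y_2^*$, a symmetric $d\ge0$ and a nondecreasing $\Phi$ with $\Phi(0)=0$ such that*
$$Ed(g,y^*)\le\Phi(L(g)-L^*),\qquad Ed(f_v,y_v^*)\le\Phi(L(f_v)-L_v^*)$$
*for all functions $g$ of both views and all functions $f_v$ of view $v$.*

**Assumption 3 (Relaxed Triangle Inequality)** *For some $c_d\ge1$ and all $a,a',a''$, we have $d(a,a')\le c_d(d(a,a'')+d(a'',a'))$.*

Let $\kappa$ satisfy $(\ell(a,y)-\ell(a',y))^2\le\kappa\, d(a,a')$ for all $a,a',y$, and define
$$\epsilon_*=\sup\big\{r\in[0,\sqrt{\epsilon/2}\,]: r^2\le2\kappa\epsilon\,\Phi(r)\big\}.$$
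If no finite $\kappa$ exists, put $\epsilon_*=\sqrt{\epsilon/2}$.

**Theorem 1 (Bias with the Inverse Lipschitz Condition)** *Under Assumptions 1, 2 and 3, with $\chi=d$, any classes $\mathcal F_1,\mathcal F_2$ have bias at most $\epsilon_{\rm bayes}+\epsilon_*$ at radius $2c_d^2(\Phi(\epsilon_*)+\Phi(\epsilon_{\rm bayes}))$.*

(All proofs are in the Appendix.)

This is the simplest of our results. It uses the fixed point argument familiar from fast rates [Tsybakov, 2004; Grünwald et al., 2021].

Without Assumption 2, the classes have to be modified. If $Y$ is pure noise and the two classes consist of different constants, then both are optimal but no pair ever agrees. We give two modifications, neither of which uses labels.

From here on, except when Theorem 1 is invoked, $\mathcal Y$ and $\widehat{\mathcal Y}$ are countable and $\chi(a,a')=\mathbb 1\{a\ne a'\}$. This $\chi$ dominates every $[0,1]$-valued incompatibility function that vanishes on the diagonal.

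We attach to each example an independent *seed* $\omega$, visible to both views. This changes neither Assumption 1 nor the Bayes risks. Let $\omega$ contain independent standard exponential variables $(\omega_a)_{a\in\widehat{\mathcal Y}}$. For a law $\pi$ on $\widehat{\mathcal Y}$, put
$$\Psi_\omega(\pi)=\operatorname*{argmin}_a\ \omega_a/\pi(a).$$
This is correlated sampling [Kleinberg and Tardos, 2002; Angel and Spinka, 2019].

**Smoothing.** Let $Z_0=(v,X_v)$ with $v$ uniform in $\{1,2\}$. From $Z_j=(v,x)$, obtain $Z_{j+1}$ by drawing the other view from its conditional law given $X_v=x$. For a pair $f$, write $f(v,x)=f_v(x)$, and let $\pi_j(z)$ be the law of $f(Z_j)$ given $Z_0=z$. The $k$-step smoothing of $f$ is the pair
$$\tilde f_v(x,\omega)=\Psi_\omega\Big(\frac1k\sum_{j=0}^{k-1}\pi_j(v,x)\Big).$$
The smoothed classes are $\{\tilde f_v:f\in\mathcal F_1\times\mathcal F_2\}$.

**Rounding.** A *learner* is a possibly randomized map $A:\mathcal Y^N\to\widehat{\mathcal Y}$. Let $A_p$ be the law of its output on $N$ independent draws from $p$. It has *regret at most $r$* if $E_{a\sim A_p}\mathrm{reg}(a,p)\le r$ for all $p$.

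Let $\mathcal Q_v$ be a class of maps from $\mathcal X_v$ to laws on $\mathcal Y$, with approximation error in log loss
$$\epsilon_{\log}=\max_v\min_{q\in\mathcal Q_v}E\,\mathrm{KL}(P_v\|q(X_v)).$$
The rounded classes are $\{(x,\omega)\mapsto\Psi_\omega(A_{q(x)}):q\in\mathcal Q_v\}$.

**Theorem 2 (Bias without the Inverse Lipschitz Condition)** *Suppose only that Assumption 1 holds.*

*(a) Let $2\le|\widehat{\mathcal Y}|=K<\infty$, $t\in(0,1]$ and $k=\lceil16\ln K/t^2\rceil$. Every pair $f$ satisfies*
$$\Pr(\tilde f_1\ne\tilde f_2)\le t,\qquad \bar L(\tilde f)\le\bar L(f)+\frac{8\sqrt{\epsilon\ln K}}t.$$
*Hence the smoothed classes have bias at most $\epsilon_{\rm bayes}+\sqrt{\epsilon/2}+8\sqrt{\epsilon\ln K}/t$ at radius $t$.*

*(b) If $A$ uses $N$ labels and has regret at most $r$, then the rounded classes have bias at most $r+\sqrt{2\epsilon_{\log}}+\sqrt{\epsilon/2}$ at radius $4\sqrt N(\sqrt\epsilon+\sqrt{\epsilon_{\log}})$.*

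Part (a) applies to arbitrary classes, and its radius does not depend on $\epsilon_{\rm bayes}$. It requires the law of $(X_1,X_2)$, which is known in the transductive setting of Sridharan and Kakade [2008]. Part (b) requires no knowledge of that law and allows infinitely many predictions, but it measures approximation error in log loss.

By Markov's inequality, some fixed seed gives a deterministic pair with at most twice the stated radius and twice the stated bias.

### 2.2 Examples

**Example 1 (Square Loss)** For $\mathcal Y=\widehat{\mathcal Y}=[0,1]$ and $d(a,a')=(a-a')^2$, we have $\Phi(x)=x$ and $\kappa=4$. So $\epsilon_*\le8\epsilon$, which recovers the known linear rate.

**Example 2 (Tsybakov Noise)** For the $0/1$ loss with $d(a,a')=\mathbb 1\{a\ne a'\}$ and $\Phi(x)=cx^\alpha$, we have $\kappa=1$ and $\epsilon_*\le(2c\epsilon)^{1/(2-\alpha)}$. When $\epsilon_{\rm bayes}=0$, the bias improves from order $\epsilon^{1/2}$ to $\epsilon^{1/(2-\alpha)}$. At the same time, the radius shrinks from order $\epsilon^{\alpha/2}$ to $\epsilon^{\alpha/(2-\alpha)}$.

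**Example 3 (Arbitrary Noise)** For the $0/1$ loss, the plurality vote of $N$ labels with empirical law $\hat p$ has regret at most $2E\|\hat p-p\|_2\le2/\sqrt N$. When $\epsilon_{\log}=0$, rounding therefore gives bias $O(\sqrt\epsilon/t)$ at every radius $t$. This holds with no noise condition and no dependence on the number of classes.

**Example 4 (VC Losses)** Let $\widehat{\mathcal Y}$ be a countable class of $\pm1$-valued functions with VC dimension $D$. Let a label be a point $z$ together with a sign $\sigma$, and let $\ell(a,(z,\sigma))=\mathbb 1\{a(z)\ne\sigma\}$. Here the views describe a task, and the prediction is a classifier for that task. Empirical risk minimization has regret at most $C\sqrt{D/N}$ for a universal $C$ [see Boucheron et al., 2005]. When $\epsilon_{\log}=0$, rounding gives bias $O(\sqrt{D\epsilon}/t)$.

### 2.3 Convergence Bounds

Let $\widehat{\mathcal C}^\chi(t)$ be the compatible class with the expectation replaced by the average $\widehat E_U$ over $U$. Let $\widehat L$ be the average loss on $S$. We use the same algorithm as Sridharan and Kakade [2008],
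$$\hat f\in\operatorname*{argmin}_{f\in\widehat{\mathcal C}^\chi(t)}\ \widehat L(f_1)+\widehat L(f_2),\tag{1}$$
and the same description of the complexity of the classes being searched.

**Assumption 4 (Sample Complexity)** *With probability at least $1-\delta$ over $U$, all pairs satisfy $\widehat E_U\chi\le E\chi+G_\chi(U,\delta)$. For each $U$, with probability at least $1-\delta$ over $S$, all $f\in\widehat{\mathcal C}^\chi(t)$ satisfy*
$$|2\bar L(f)-\widehat L(f_1)-\widehat L(f_2)|\le G_\ell(\widehat{\mathcal C}^\chi(t),S,\delta).$$

**Theorem 3** *Choose a row of the table, and suppose that Assumptions 1 and 4 hold for its classes.*

| Classes | Radius $t_0$ | Bias $b$ |
|---|---|---|
| Original, under Assumptions 2 and 3, with $\chi=d$ | $2c_d^2(\Phi(\epsilon_*)+\Phi(\epsilon_{\rm bayes}))$ | $\epsilon_{\rm bayes}+\epsilon_*$ |
| Smoothed, with $k=\lceil16\ln K/t_0^2\rceil$ | any value in $(0,1]$ | $\epsilon_{\rm bayes}+\sqrt{\epsilon/2}+8\sqrt{\epsilon\ln K}/t_0$ |
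| Rounded | $4\sqrt N(\sqrt\epsilon+\sqrt{\epsilon_{\log}})$ | $r+\sqrt{2\epsilon_{\log}}+\sqrt{\epsilon/2}$ |

*Run (1) with $t=t_0+G_\chi(U,\delta/2)$. Then with probability at least $1-\delta$,*
$$\bar L(\hat f)\le L^*+G_\ell(\widehat{\mathcal C}^\chi(t),S,\delta/2)+b.$$

For losses $\ell(\hat y,y)$, the main theorem of Sridharan and Kakade [2008] is the first row with $\epsilon_*$ replaced by the larger $\sqrt\epsilon$. The other two rows need neither Assumption 2 nor Assumption 3.

## 3 The Price of Agreement

We now ask what the best possible trade-off is, with no restriction on the hypotheses. Define
$$B(\epsilon,t)=\sup\ \inf\{\bar L(f)-L^*:\Pr(f_1\ne f_2)\le t\}.$$
The supremum is over all view spaces and distributions satisfying Assumption 1. The infimum is over all pairs, with an arbitrary shared seed. Lower bounds on $B$ therefore apply to every choice of classes.

The learning curve of the loss is
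$$R(N)=\sup_{\mathcal Y_0\subseteq\mathcal Y\text{ finite}}\ \inf_A\ \sup_{p\text{ on }\mathcal Y_0}E_{a\sim A_p}\mathrm{reg}(a,p),$$
where $A$ ranges over learners that use $N$ labels. This sequence is nonincreasing, with limit $R(\infty)$. We call the loss *learnable* if $R(\infty)=0$.

**Theorem 4 (Agreement and Learnability)** *For every loss, every $\epsilon\in(0,1]$ and every $t\in(0,1)$:*

*(a) $B(\epsilon,t)\le R(\lfloor t^2/(16\epsilon)\rfloor)+\sqrt{\epsilon/2}$.*

*(b) If $t\le1/8$, then $B(\epsilon,t)\ge R(N)/16-(1+16t/\sqrt\epsilon)/\sqrt N$ for every $N\ge1$.*

*(c) $B(\epsilon,t)\ge(1-t)R(\infty)$, with equality in the limit $\epsilon\to0$.*

By part (c), an unlearnable loss rules out a vanishing bias, even if the views need only agree on one example in a hundred.

To compare (a) and (b), let $N(r)$ be the least $N$ with $R(N)\le r$. The condition $t^2/\epsilon\ge16N(r)$ suffices for bias $r+\sqrt{\epsilon/2}$. Conversely, bias $r$ at a radius $t\le1/8$ forces $N(32r)=O((1+t^2/\epsilon)/r^2)$. So at a fixed accuracy, the required value of $t^2/\epsilon$ is governed by the sample complexity of the loss, with constants that do not depend on the loss.

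For VC losses, the dependence on the accuracy is sharp as well.

**Theorem 5 (VC Losses)** *For every loss in Example 4 with $1\le D<\infty$, and all $\epsilon\in(0,1]$ and $t\in(0,1/50]$,*
$$B(\epsilon,t)\asymp\min\{1,\sqrt{D\epsilon}/t\},$$
*with universal constants.*

The class of all $K=2^D$ sign patterns on $D$ points shows that the factor $\sqrt{\ln K}$ in Theorem 2(a) is necessary.

Finally, consider the $0/1$ loss with two or more classes. Let $B_\alpha$ be defined like $B$, with the supremum restricted to distributions that satisfy Assumption 2 as in Example 2.

**Theorem 6 (Tsybakov Noise)** *Fix $\alpha\in(0,1]$ and a constant $c\ge c_0(\alpha)$ in $\Phi(x)=cx^\alpha$. Put $t_*=\epsilon^{\alpha/(2-\alpha)}$. The following hold for all $\epsilon,t\in(0,1]$, with $C$ and the implied constants depending only on $\alpha$ and $c$.*

*(a) If $\alpha<2/3$, then*
$$B_\alpha(\epsilon,t)\asymp\epsilon^{1/(2-\alpha)}+\min\big\{1,(\epsilon/t^2)^{1/(2-3\alpha)}\big\}.$$

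*(b) If $\alpha>2/3$, then $B_\alpha(\epsilon,t)\asymp\epsilon^{1/(2-\alpha)}$ for $t\ge Ct_*$, and $B_\alpha(\epsilon,t)\asymp1$ for $t\le t_*/C$.*

Both exponents in Example 2 are thus optimal. Below the radius $t_*$, the two regimes differ. For $\alpha<2/3$ the bias grows gradually as $t$ decreases. For $\alpha>2/3$, shrinking the radius by a constant factor can raise the bias to a constant.

## 4 Discussion

### Open Problems

For a general loss, the necessary and sufficient conditions in Theorem 4 differ by a factor of order $r^{-2}$, as well as by constants in the accuracy. We do not know a quantity that determines $B$ up to constants for every loss. Theorem 6 leaves out the boundary value $\alpha=2/3$. Our results are statistical, and we make no claim that (1) can be solved efficiently.

### 4.1 Relations to Stability and Replicability

Shalev-Shwartz et al. [2010] characterize learnability by the existence of a stable rule that asymptotically minimizes empirical risk. Our converse follows their principle that stability gives generalization. The additional step is to extract a stable rule from agreeing predictors, by using empirical laws as the views.

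Correlated sampling is also central to replicable learning [Impagliazzo et al., 2022; Bun et al., 2023; Kalavasis et al., 2023], where two parties with independent samples must output the same hypothesis. For concept classes, that requires finite Littlestone dimension. Our two parties hold laws that are close in Hellinger distance, and Theorem 5 shows that the relevant parameter is then the VC dimension.

## A Proofs

Let $\mathrm{TV}$ be total variation distance, and let $H(p,q)=\|\sqrt p-\sqrt q\|_2$. We use data processing and the standard inequalities
$$\mathrm{TV}\le H,\qquad H^2\le\mathrm{KL},\qquad 2\,\mathrm{TV}^2\le\mathrm{KL},\qquad H^2(p^{\otimes N},q^{\otimes N})\le NH^2(p,q).$$
We also use
$$\mathrm{KL}(\mathrm{Ber}(x)\|\mathrm{Ber}(x'))\le\frac{(x-x')^2}{x'(1-x')}.\tag{2}$$
For $\pm1$-valued variables with means $\eta,\eta'$ and $|\eta'|\le\frac12$, the bound (2) is at most $\frac43(\eta-\eta')^2$. Next,
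$$I(Y:X_{3-v}|X_v)=E\,\mathrm{KL}(P\|P_v)\le E\,\mathrm{KL}(P\|q(X_v))\quad\text{for every map }q.\tag{3}$$
Finally, $\ell(a,\cdot)$ and $V$ are 1-Lipschitz in $\mathrm{TV}$, so $\mathrm{reg}(a,\cdot)$ is 2-Lipschitz.

We start with three lemmas. The second is known, and its proof is included for completeness.

**Lemma 7** *Under Assumption 1, $L_v^*-L^*\le\sqrt{\epsilon/2}$ and $EH^2(P_1,P_2)\le4\epsilon$.*

**Proof:** We have $L_v^*-L^*\le E\,\mathrm{TV}(P,P_v)\le\sqrt{\epsilon/2}$. Also $EH^2(P,P_v)\le\epsilon$ for both views, and the triangle inequality gives the second claim. ■

**Lemma 8** *$\Psi_\omega(\pi)$ has law $\pi$, and $\Pr(\Psi_\omega(\pi)\ne\Psi_\omega(\pi'))\le2\,\mathrm{TV}(\pi,\pi')$.*

**Proof:** The first claim is the usual property of competing exponentials. If $\pi(a)\pi'(a)>0$, then both outputs equal $a$ with probability
$$\Big(\sum_b\max\Big\{\frac{\pi(b)}{\pi(a)},\frac{\pi'(b)}{\pi'(a)}\Big\}\Big)^{-1}\ge\frac{\min\{\pi(a),\pi'(a)\}}{1+\mathrm{TV}(\pi,\pi')}.$$
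Summing over $a$ gives $(1-\mathrm{TV})/(1+\mathrm{TV})\ge1-2\,\mathrm{TV}$. ■

The third lemma turns agreement into a learner. Fix a finite $\mathcal Y_0$ and integers $1\le s<N$. For $z\in\mathcal Y_0^N$ and a uniformly random $s$-subset $J$ of $\{1,\dots,N\}$, let $p_z$, $p_J$ and $p_{-J}$ be the empirical laws of all entries of $z$, of those in $J$, and of those outside $J$. Given maps $g,g'$ from laws to predictions, let $\mathcal E$ be the event $g(p_z)=g'(p_{-J})$.

**Lemma 9** *Let $\rho,\gamma>0$. Suppose that for every law of $z$ there are maps $g,g'$, possibly depending on an independent seed, such that*
$$E\big[(\rho-\mathrm{reg}(g(p_z),p_z))\,\mathbb 1_{\mathcal E}\big]>\gamma.\tag{4}$$
*Then some learner using $N$ labels has regret at most $\rho+\rho/(\gamma\sqrt s)$ for all laws on $\mathcal Y_0$.*

**Proof:** By fixing the seed, we may take $g,g'$ in (4) to be deterministic. Each deterministic pair defines a vector indexed by $z$, whose entries are the left side of (4) for fixed $z$.

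The convex hull of these vectors meets the orthant $\{x:x_z\ge\gamma\text{ for all }z\}$. Otherwise a separating hyperplane would have a nonnegative normal, which after normalization is a law of $z$ violating (4). Hence there is a random pair $(g,g')$, independent of $(z,J)$, for which the left side of (4) is at least $\gamma$ for every fixed $z$. It follows that
$$\Pr(\mathcal E\mid z)\ge\gamma/\rho,\qquad E[\mathrm{reg}(g(p_z),p_z)\mid\mathcal E,z]\le\rho.$$

On input $z$, our learner draws $(g,g',J)$ conditioned on $\mathcal E$, and outputs $a=g(p_z)$. Let $z\sim p^{\otimes N}$, and put
$$\xi=\ell(g'(p_{-J}),p)-\ell(g'(p_{-J}),p_J),\qquad \xi'=\ell(g(p_z),p_J)-\ell(g(p_z),p_z).$$
Consider these before conditioning on $\mathcal E$. Given $g'$, $J$ and the entries outside $J$, the variable $\xi$ is the error of a mean of $s$ independent $[0,1]$-valued terms. Given $g$ and $z$, the variable $\xi'$ is the error of a mean of $s$ terms sampled without replacement. Each has second moment at most $1/(4s)$, so $E(|\xi|+|\xi'|)\le1/\sqrt s$.

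Conditioning on $\mathcal E$ for each $z$ multiplies this bound by at most $\rho/\gamma$. On $\mathcal E$ we have
$$\mathrm{reg}(a,p)=\xi+\xi'+\mathrm{reg}(a,p_z)+V(p_z)-V(p).$$
Since $V$ is concave, $EV(p_z)\le V(p)$, and the lemma follows. ■

**Proof:** [of Theorem 1] Let $r=L_v^*-L^*$, which is at most $\sqrt{\epsilon/2}$ by Lemma 7. Suppose $\kappa$ is finite, and put $\Delta(y)=\ell(y_v^*,y)-\ell(y^*,y)$. Optimality of $y_v^*$ gives $\int\Delta\,dP_v\le0$. So for fixed views,
$$\int\Delta\,dP\le2\,\mathrm{TV}(P,P_v)\sup_y|\Delta(y)|\le\sqrt{2\kappa\,\mathrm{KL}(P\|P_v)\,d(y_v^*,y^*)}.$$
Taking expectations, Cauchy–Schwarz and Assumption 2 give $r^2\le2\kappa\epsilon\Phi(r)$. Thus $r\le\epsilon_*$, whether or not $\kappa$ is finite.

Let $f_v$ minimize $L$ over $\mathcal F_v$. Then $\bar L(f)\le L^*+\epsilon_{\rm bayes}+\epsilon_*$. Applying Assumption 3 first through $y^*$ and then through each $y_v^*$,
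$$Ed(f_1,f_2)\le c_d^2\sum_v\big(Ed(f_v,y_v^*)+Ed(y_v^*,y^*)\big)\le2c_d^2\big(\Phi(\epsilon_{\rm bayes})+\Phi(\epsilon_*)\big).\qquad■$$

**Proof:** [of Theorem 2] (a) We combine two classical tools: entropy increments of a random walk [Kaimanovich and Vershik, 1983] and the Markov type inequality for Hilbert space [Ball, 1992]. The walk $(Z_j)$ is stationary and reversible, and $(Z_0,Z_1)$ consists of the two views in random order.

*Disagreement.* Since $\pi_{j+1}(Z_0)=E[\pi_j(Z_1)\mid Z_0]$, stationarity gives
$$E\,\mathrm{KL}(\pi_j(Z_1)\|\pi_{j+1}(Z_0))=E\,\mathrm{Ent}(\pi_{j+1}(Z_0))-E\,\mathrm{Ent}(\pi_j(Z_0)),$$
where $\mathrm{Ent}$ is Shannon entropy. The sum over $j<k$ telescopes to at most $\ln K$. The averages of $\pi_0,\dots,\pi_{k-1}$ and of $\pi_1,\dots,\pi_k$ are within $1/k$ in $\mathrm{TV}$. By Lemma 8, Pinsker's inequality and Jensen's inequality,
$$\Pr(\tilde f_1\ne\tilde f_2)\le2\sqrt{\frac{\ln K}{2k}}+\frac2k\le4\sqrt{\frac{\ln K}k}\le t.$$

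*Risk.* The transition operator $T$ of the walk is a self-adjoint contraction, and $1-\lambda^j\le j(1-\lambda)$ on $[-1,1]$. So every square integrable $\phi$ satisfies
$$E(\phi(Z_j)-\phi(Z_0))^2=2\langle\phi,\phi-T^j\phi\rangle\le j\,E(\phi(Z_1)-\phi(Z_0))^2.$$
For $z=(v,x)$, let $P_z$ be the law of $Y$ given $X_v=x$. Apply the inequality to $\phi(z)=\sqrt{P_z(y)}$ and sum over $y$. With Lemma 7, this gives $EH^2(P_{Z_0},P_{Z_j})\le4j\epsilon$. Since $E\ell(f(Z_j),P_{Z_j})=\bar L(f)$,
$$\bar L(\tilde f)=\frac1k\sum_{j<k}E\,\ell(f(Z_j),P_{Z_0})\le\bar L(f)+2\sqrt{(k-1)\epsilon}\le\bar L(f)+\frac{8\sqrt{\epsilon\ln K}}t.$$
For the bias, take $f$ optimal in $\mathcal F_1\times\mathcal F_2$ and use Lemma 7.

(b) For any laws $q_v=q_v(X_v)$, put $f_v=\Psi_\omega(A_{q_v})$. Data processing gives $H(A_p,A_q)\le\sqrt N\,H(p,q)$. By Lemma 8 and the Lipschitz property of the regret,
$$\Pr(f_1\ne f_2)\le2\sqrt N\,EH(q_1,q_2),\qquad L(f_v)\le L_v^*+r+2E\,\mathrm{TV}(q_v,P_v).\tag{5}$$
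For the best $q_v\in\mathcal Q_v$, we have $EH(q_1,q_2)\le2\sqrt\epsilon+2\sqrt{\epsilon_{\log}}$ and $2E\,\mathrm{TV}(q_v,P_v)\le\sqrt{2\epsilon_{\log}}$. Lemma 7 completes the proof. ■

**Proof:** [of Theorem 3] Theorem 1 or 2 supplies a fixed pair $f^\circ\in\mathcal C^\chi(t_0)$ with $\bar L(f^\circ)\le L^*+b$. With probability at least $1-\delta$, both events of Assumption 4 hold at level $\delta/2$. The first puts $f^\circ$ in $\widehat{\mathcal C}^\chi(t)$. The second, applied to $\hat f$ and to $f^\circ$, then gives $2\bar L(\hat f)\le2\bar L(f^\circ)+2G_\ell$. ■

**Proof:** [of Theorem 4] (a) Fix a distribution and $\zeta>0$. Choose a finite $\mathcal Y_0$ with $\Pr(Y\notin\mathcal Y_0)\le\zeta$. Obtain $q_v$ from $P_v$ by moving all mass outside $\mathcal Y_0$ to a fixed point of $\mathcal Y_0$. Then $EH(q_1,q_2)\le2\sqrt\epsilon$ and $E\,\mathrm{TV}(q_v,P_v)\le\zeta$.

Let $N=\lfloor t^2/(16\epsilon)\rfloor$, and apply (5) to a learner with regret at most $R(N)+\zeta$ on $\mathcal Y_0$. The resulting pair has disagreement at most $t$ and excess risk at most $R(N)+3\zeta+\sqrt{\epsilon/2}$. Let $\zeta\to0$.

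(b) Put
$$k=\Big\lfloor\frac1{8t}\Big\rfloor\ge\frac1{16t},\qquad\sigma=\min\Big\{\frac12,\frac{\epsilon k^2}8\Big\},\qquad s=\lfloor N\sigma\rfloor.$$
Since $4\sqrt{2/\sigma}\le\max\{8,256t/\sqrt\epsilon\}$, it suffices to show, for each $b>B(\epsilon,t)$, that
$$R(N)\le16b+4\sqrt{2/(N\sigma)}.\tag{6}$$
This is trivial if $s=0$. So assume $s\ge1$, in which case $s\ge N\sigma/2$.

Fix $\mathcal Y_0$ and a law of $z$. We connect $q_0=p_z$ to $q_k=p_{-J}$ through the laws
$$q_j=(1-\lambda_j)p_{-J}+\lambda_jp_J,\qquad\lambda_j=\frac sN\Big(1-\frac jk\Big)^2.$$
For $j<k$, data processing and (2) give
$$\mathrm{KL}(q_{j+1}\|q_j)\le\frac{(\lambda_j-\lambda_{j+1})^2}{\lambda_j(1-\lambda_j)}\le\frac{8s}{Nk^2}\le\epsilon.$$

Now define a multi-view problem whose views are laws on $\mathcal Y_0$. Draw $(z,J)$. With probability $\frac12$, let $(X_1,X_2)=(q_0,q_0)$. Otherwise, let $(X_1,X_2)$ be uniform among the $2k$ pairs $(q_j,q_{j+1})$ and $(q_{j+1},q_{j+1})$, for $0\le j<k$. Draw $Y$ from the law $X_2$. Then $I(Y:X_1|X_2)=0$, and (3) gives $I(Y:X_2|X_1)\le E\,\mathrm{KL}(X_2\|X_1)\le\epsilon$.

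So there is a pair $f$ with disagreement at most $t$ and $\bar L(f)-L^*<b$. In particular $L(f_1)-L^*<2b$, which gives $E\,\mathrm{reg}(f_1(q_0),q_0)<4b$.

For a fixed seed, agreement on all $2k$ pairs forces $f_1(q_0)=f_1(q_k)$. Each pair is selected with probability $1/(4k)$, so a union bound gives
$$\Pr(f_1(q_0)\ne f_1(q_k))\le4kt\le\tfrac12.$$
Thus (4) holds with $g=g'=f_1$, $\rho=16b$ and $\gamma=4b$. Since $\mathcal Y_0$ was arbitrary, Lemma 9 gives $R(N)\le16b+4/\sqrt s$, which implies (6).

(c) Fix $b>B(\epsilon,t)$ and $\rho>b/(1-t)$. Put $\gamma=(\rho(1-t)-b)/2$ and $s=\lfloor\sqrt N\rfloor$. Given $\mathcal Y_0$ and a law of $z$, take $X_1=p_z$, $X_2=p_{-J}$ and $Y\sim X_2$. Since $\mathrm{KL}(X_2\|X_1)\le\ln\frac N{N-s}$, Assumption 1 holds for large $N$.

Take a pair $(g,g')$ with disagreement at most $t$ and average excess risk below $b$. The two predictions coincide on $\mathcal E$, so $E[\mathrm{reg}(g(X_1),X_2)\mathbb 1_{\mathcal E}]<b$. Also $\mathrm{TV}(X_1,X_2)\le s/N$. The left side of (4) is therefore at least
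$$\rho(1-t)-b-2s/N.$$
This exceeds $\gamma$ for large $N$, uniformly in $\mathcal Y_0$ and the law of $z$. Applying Lemma 9 and letting $N\to\infty$ gives $R(\infty)\le\rho$. Hence $B(\epsilon,t)\ge(1-t)R(\infty)$.

For the limit, fix $u\in(0,t)$. With probability $u$, decided by the seed, use nearly Bayes optimal single-view predictors. Otherwise use the pair from (a) for radius $t-u$. The disagreement is at most $t$, so
$$B(\epsilon,t)\le(1-u)R\big(\lfloor(t-u)^2/(16\epsilon)\rfloor\big)+\sqrt{\epsilon/2}.$$
Let $\epsilon\to0$ and then $u\to t$. ■

**Proof:** [of Theorem 5] The upper bound follows from Theorem 4(a), Example 4 and $B\le1$. For the lower bound we chain small rotations, as in Kindler and O'Donnell [2012], and then use a correlation argument in the spirit of fingerprinting [Bun et al., 2014].

*The distribution.* Fix $D$ shattered points, and identify each prediction with its restriction to them, a vector in $\{\pm1\}^D$. This can only decrease disagreement. Put
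$$k=\Big\lfloor\frac1{50t}\Big\rfloor,\qquad\psi=\frac1{\sqrt D},\qquad\varphi=\frac\psi{2k}\le\frac{50t}{\sqrt D},\qquad h=\min\Big\{\frac12,\frac{\sqrt\epsilon}{2\varphi}\Big\}.$$
Let $\theta$ be uniform on $(\mathbb R/2\pi\mathbb Z)^D$, and let $\nu$ be independent and uniform on $\{\pm1\}^D$. Set $X_1=\theta$ and $X_2=\theta+\varphi\nu$. The label consists of a uniformly chosen shattered point $i$ and a sign with conditional mean $h\sin\theta_i$. Then $I(Y:X_2|X_1)=0$, while (2) and (3) give $I(Y:X_1|X_2)\le\frac43h^2\varphi^2\le\epsilon$.

Let $f$ have disagreement at most $t$. Put $a=f_1(\theta)$ and $\mu=E\langle a,\sin\theta\rangle/D$, with the sine taken coordinatewise. Since $E|\sin\theta_i|=2/\pi$,
$$L(f_1)-L^*=\frac h2\Big(\frac2\pi-\mu\Big).\tag{7}$$

*Chaining.* For each integer $j$, both $(\theta+2j\varphi\nu,\ \theta+(2j+1)\varphi\nu)$ and $(\theta+(2j+2)\varphi\nu,\ \theta+(2j+1)\varphi\nu)$ have the law of $(X_1,X_2)$. Let $\theta'=\theta+\psi\nu$ and $a'=f_1(\theta')$, using the same seed throughout. A union bound gives
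$$\tau:=\Pr(a\ne a')\le2kt\le\tfrac1{25}.$$

*Correlation.* Let
$$W=\langle a,\sin\theta-\sin\theta'\rangle=(1-\cos\psi)\langle a,\sin\theta\rangle-\sin\psi\sum_ia_i\nu_i\cos\theta_i.$$
The last sum has mean zero and second moment at most $D$, because $\nu$ is independent of $(a,\theta)$. The pair $(\theta,\theta')$ is exchangeable, so $E[W\mathbb 1\{a=a'\}]=0$. By Cauchy–Schwarz,
$$(1-\cos\psi)D\mu=EW=E[W\mathbb 1\{a\ne a'\}]\le(1-\cos\psi)D\tau+\sqrt{D\tau}\,\sin\psi.$$
Since $\sin\psi/(1-\cos\psi)\le2/\psi=2\sqrt D$, we get $\mu\le\tau+2\sqrt\tau\le0.44$.

By (7), $\bar L(f)-L^*\ge h/25$. Finally, $h\ge\min\{\frac12,\sqrt{D\epsilon}/(100t)\}$. ■

**Proof:** [of Theorem 6] All constants below depend only on $\alpha$ and $c$.

*Upper bounds.* In (b), these follow from Theorem 1 with unrestricted classes, and from $B_\alpha\le1$.

For (a), put $\beta=\alpha/(1-\alpha)\in(0,2)$. Let $\Gamma_v$ be the gap between the two largest probabilities in $P_v$. Apply Assumption 2 to the predictor that switches to the runner-up class on $\{\Gamma_v\le u\}$. This gives $\Pr(\Gamma_v\le u)\le c\,(u\Pr(\Gamma_v\le u))^\alpha$, and hence
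$$\Pr(\Gamma_v\le u)\lesssim u^\beta\qquad\text{for all }u>0.$$

Let $\pi_v$ be the law of the plurality vote of $N$ draws from $P_v$, and let $f_v=\Psi_\omega(\pi_v)$. If $\hat p$ is the empirical law of the draws, the vote has regret at most $W=2\|\hat p-P_v\|_\infty$. It differs from $y_v^*$ only if $\Gamma_v\le W$.

Given $X_v$, we have $EW\le2/\sqrt N$. By McDiarmid's inequality, $W$ is then stochastically dominated by $\bar W=2(1+\sqrt\xi)/\sqrt N$, where $\xi$ is an independent standard exponential. Therefore
$$\Pr(f_v\ne y_v^*)\le\Pr(\Gamma_v\le\bar W)\lesssim N^{-\beta/2},$$
$$L(f_v)-L_v^*\le E[\bar W\,\mathbb 1\{\Gamma_v\le\bar W\}]\lesssim N^{-(1+\beta)/2}.$$

To bound the disagreement, use $|x-x'|\le2\sqrt x\,|\sqrt x-\sqrt{x'}|+(\sqrt x-\sqrt{x'})^2$ to get
$$\mathrm{TV}(\pi_1,\pi_2)\le\sum_{a\ne y_1^*}|\pi_1(a)-\pi_2(a)|\le2\sqrt{1-\pi_1(y_1^*)}\,H(\pi_1,\pi_2)+H^2(\pi_1,\pi_2).$$
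Since $EH^2(\pi_1,\pi_2)\le4N\epsilon$, Lemma 8 and Cauchy–Schwarz give
$$\Pr(f_1\ne f_2)\lesssim\sqrt{\epsilon N^{1-\beta/2}}+N\epsilon.$$
The disagreement is thus at most $t$ for $N=\lfloor c_1\min\{(t^2/\epsilon)^{2/(2-\beta)},\,t/\epsilon\}\rfloor$, with $c_1$ small enough.

If $N=0$, then $\epsilon/t^2\gtrsim1$ and the claim is trivial. Otherwise, using $L_v^*-L^*\le\epsilon_*$ and $(1+\beta)/(2-\beta)=1/(2-3\alpha)$,
$$\bar L(f)-L^*\lesssim\epsilon^{1/(2-\alpha)}+(\epsilon/t^2)^{1/(2-3\alpha)}+(\epsilon/t)^{(1+\beta)/2}.$$
The three terms are equal at $t=t_*$. The third is at most the first for $t\ge t_*$, and at most the second for $t\le t_*$. Together with $B_\alpha\le1$, this proves the upper bound.

*The hard distributions.* Put $\vartheta=(1-\alpha)/\alpha$. Take $w>0$ and an integer $M\ge1$ with $Mw\le\frac12$, and let $h_j=(jw)^\vartheta/4$.

Form a path with $2M$ edges. Its vertices are alternately values of $X_1$ and of $X_2$, and the middle vertex belongs to $X_1$. Each edge is a value of $(X_1,X_2)$ and has probability $w$. We use two classes, $\pm1$. The mean of $Y$ is $h_j$ on the $j$th edge to the right of the middle, and $-2h_j$ on the $j$th edge to the left. Any remaining mass goes to a separate edge on which $Y=1$.

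We first check Assumption 2. On either $j$th edge, the conditional mean of $Y$, given one view or both, has absolute value at least $2^{-1-\vartheta}h_j$. Departing from the corresponding Bayes prediction costs at least that much. Suppose a predictor departs from it with probability $\pi$. Edges with $jw\le\pi/4$ have total mass at most $\pi/2$, so the excess risk is $\gtrsim\pi^{1+\vartheta}=\pi^{1/\alpha}$, with a constant depending only on $\alpha$. This is Assumption 2 for $c\ge c_0(\alpha)$.

Next we bound the information. By (2), a vertex whose two edges have means differing by $\Delta$ contributes at most $\frac23w\Delta^2$. So both conditional mutual informations are at most
$$\frac23w\Big(9h_1^2+5\sum_{j<M}(h_{j+1}-h_j)^2\Big)\lesssim w^{1+2\vartheta}\sum_{j\le M}j^{2\vartheta-2}.\tag{8}$$
Note that $t_*^{1+2\vartheta}=\epsilon$.

*Lower bound at every radius.* Take $M=1$ and $w=c_2t_*$, with $c_2$ small enough that the left side of (8) is at most $\epsilon$. The predictor $f_1$ makes the same prediction on both edges, so
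$$L(f_1)-L^*\ge wh_1\gtrsim\epsilon^{1/(2-\alpha)}.$$
This gives the claimed lower bounds whenever $t>t_*/C$.

*Lower bound for $t\le t_*/C$.* Take $w=2t$, and let $f$ have disagreement at most $t$. By Markov's inequality, with probability at least $\frac12$ over the seed, $f_1$ and $f_2$ agree on every edge of the path. They are then constant along it, and so are wrong on at least one of its halves. Hence
$$\bar L(f)-L^*\ge\frac w2\sum_{j\le M}h_j\gtrsim(Mw)^{1+\vartheta}.\tag{9}$$

If $\alpha>2/3$, then $\vartheta<\frac12$ and the sum on the right of (8) is bounded uniformly in $M$. For $C$ large, Assumption 1 therefore holds with $M=\lfloor1/(2w)\rfloor$, and (9) is at least a positive constant.

If $\alpha<2/3$, then $\vartheta>\frac12$ and (8) is $\lesssim t^2(Mw)^{2\vartheta-1}$. Take $M=\lfloor\mu/w\rfloor$, where
$$\mu=c_3\min\{1,(\epsilon/t^2)^{1/(2\vartheta-1)}\}.$$
For $c_3$ small, $Mw\le\frac12$ and Assumption 1 holds. The condition $t\le t_*/C$ gives $\mu\ge c_3Ct\ge w$ for $C$ large, so $Mw\ge\mu/2$. Since $(1+\vartheta)/(2\vartheta-1)=1/(2-3\alpha)$, inequality (9) gives the remaining term in (a). ■
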